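# Score Matching on Convex Domains with Conformal Weights: A Perimeter Law for Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a truncated Gaussian without its normalizing constant, provided that the metric is rescaled by a weight vanishing on the boundary. It has been unclear which weight is best and how much accuracy is lost relative to maximum likelihood. We determine the optimal risk over all scalar weights on every convex domain in $\mathbb R^d$, up to universal constants. It is $d^2+d\Gamma^2$, or $d+\Gamma^2$ when the covariance is known, where $\Gamma$ is an affine-invariant perimeter of the domain. The Mahalanobis distance to the boundary attains it, and the worst-case loss relative to maximum likelihood is a factor $\Theta(d)$. We also prove a new perimeter bound for convex sets of small Gaussian mass $\alpha$. It implies that a closed-form estimator matches maximum likelihood, including the leading constant, whenever $\log(e/\alpha)=o((d/\log d)^{1/5})$.

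## 1 Introduction

We study the estimation of a Gaussian law that is observed only inside a known convex set $K\subset\mathbb R^d$. The samples $X_1,\dots,X_n$ are independent with density
$$p(x)\propto e^{-\psi(x)}\mathbf 1_K(x),\qquad \psi(x)=\tfrac12x^\top\Lambda x-\eta^\top x. \tag{1}$$
Maximizing the likelihood requires repeated integration over $K$. Score matching (Hyvärinen, 2005; 2007) avoids this by minimizing
$$\sum_{i=1}^n\Big[\tfrac12\,w\,\nabla\psi^\top B\nabla\psi-\operatorname{div}(wB\nabla\psi)\Big](X_i) \tag{2}$$
over $(\eta,\Lambda)$. Here $B\succ0$ is a matrix, and the weight $w\ge0$ vanishes on $\partial K$. Geometrically, (2) replaces the flat metric $B^{-1}$ by the conformal metric $w^{-1}B^{-1}$, so that integration by parts leaves no boundary term.

### 1.1 Challenges in Truncated Score Matching

Every reasonable weight gives a consistent estimator, and many have been proposed (Yu et al., 2019; 2022; Liu et al., 2022; Shetty et al., 2026). Consistency does not distinguish between them, and the choice remains a recognized difficulty (Kume & Walker, 2026). A weight that decays slowly discards the samples near the boundary, which in high dimension may be nearly all of them. A weight that decays quickly has a large gradient, which enters (2) as noise.

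On $\mathbb R^d$, the efficiency of score matching is governed by isoperimetric constants (Koehler et al., 2023). These do not capture the present tradeoff, since every convex truncation of a standard Gaussian has Poincaré constant at most one. This leaves the following question.

> ***Q:*** *How accurate can score matching be on a convex domain, compared with maximum likelihood, and which weight achieves that accuracy?*

### 1.2 Contributions

**Contribution 1 (Perimeter Law).** Theorem 2.5 determines the best risk over scalar weights for each domain and each parameter, up to universal constants. The distance to the boundary attains it when measured in the covariance of the data. The Euclidean distance can be arbitrarily worse, even for $d=2$.

**Contribution 2 (Perimeter of Small Convex Sets).** Theorem 2.6 bounds the perimeter in terms of the Gaussian mass $\alpha$ of $K$. The critical scale is $\Gamma\approx\sqrt d$. The theorem of Ball (1993) gives $\Gamma=o(\sqrt d)$ only for $\alpha\gg d^{-1/4}$, whereas ours allows stretched-exponentially small $\alpha$.

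**Contribution 3 (Full Efficiency).** Below the critical scale, a capped distance has $1+o(1)$ times the risk of maximum likelihood (Theorem 2.7). On the orthant, every scalar weight loses a factor of order $d$.

**Contribution 4 (Finite-Sample Guarantees).** Theorem 2.9 gives sample complexity bounds for a closed-form estimator on every convex set. They require no lower bound on $\alpha$.

### 1.3 Applications

**Selection Bias.** Eligibility rules and detection limits restrict data to a polytope. With many rules, the surviving fraction $\alpha$ is tiny and rejection sampling becomes expensive.

**Non-Negative Graphical Models.** These models are supported on the orthant, where coordinate-wise weights are customary (Yu et al., 2019). Our lower bound shows that one scalar weight cannot replace them.

## 2 Main Results

We first define the estimator and its risk. We then *(i)* characterize the optimal weight, *(ii)* bound the perimeter, *(iii)* identify a regime of full efficiency, and *(iv)* give finite-sample bounds. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal.

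**Assumption 2.1.** We have $d\ge2$ and $\Lambda\succ0$, and $K\ne\mathbb R^d$ is nonempty, open and convex.

Let $\mu$ and $\Sigma$ be the mean and covariance of the *truncated* law $p$. Let $\alpha$ be the mass of $K$ under $\mathcal N(\Lambda^{-1}\eta,\Lambda^{-1})$, and put $k=\log(e/\alpha)$.

**Assumption 2.2.** A weight $w:\mathbb R^d\to[0,\infty)$ is locally Lipschitz, vanishes outside $K$, and is not identically zero. Both $w$ and $\nabla w$ grow at most polynomially.

**Assumption 2.3.** We have pilot estimates, independent of the sample, with $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le 1/(2e)$ and $\Sigma/4\preceq\hat\Sigma\preceq4\Sigma$.

By Chebyshev's inequality, the empirical moments of $Cd^2$ additional samples satisfy Assumption 2.3 with probability $0.99$. We write $\hat\rho(x)$ for the distance from $x$ to $K^c$ in the norm $\|\cdot\|_{\hat\Sigma^{-1}}$.

### 2.1 The Estimator and Its Risk

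Let $\hat m$ and $\hat S$ be the sample mean and covariance with weights proportional to $w(X_i)$, and set
$$\hat v=\frac{\sum_i\nabla w(X_i)}{\sum_i w(X_i)},\qquad \hat G=\frac{\sum_i\nabla w(X_i)(X_i-\hat m)^\top}{\sum_i w(X_i)}.$$
We make the affine-equivariant choice $B=\hat S$. With $\operatorname{sym}A=(A+A^\top)/2$, the minimizer of (2) is
$$\hat\Lambda=\hat S^{-1}+\operatorname{sym}(\hat G\hat S^{-1}),\qquad \hat\eta=\hat\Lambda\hat m-\hat v. \tag{3}$$
Fischer et al. (2025) derive closely related formulas by Stein's method. When $\Lambda$ is known, the minimizer is $\hat\eta=\Lambda\hat m-\hat v$ for **every** $B$.

We measure error by the affine-invariant Fisher divergence
$$\mathcal L=\mathbb E_{X\sim p}\|\nabla\hat\psi(X)-\nabla\psi(X)\|_\Sigma^2 .$$
When $\mu=0$ and $\Sigma=I$, it equals $\|\hat\Lambda-\Lambda\|_F^2+|\hat\eta-\eta|^2$.

The *risk* $\mathcal R(w)$ is the mean of the limiting law of $n\mathcal L$. We write $\mathcal R_0(w)$ for the risk when $\Lambda$ is known. The corresponding risks of maximum likelihood satisfy $\mathcal R^{\rm ML}\ge cd^2$ and $\mathcal R_0^{\rm ML}=d$ (Lemma C.3).

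### 2.2 The Perimeter Law

**Definition 2.4.** With $\nu$ the outer unit normal, the *perimeter* of the model is
$$\Gamma=\int_{\partial K}\sqrt{\nu^\top\Sigma\nu}\;p\;d\mathcal H^{d-1}.$$

**Theorem 2.5.** *Under Assumptions 2.1–2.3,*
$$\inf_w\mathcal R(w)\asymp\mathcal R(\hat\rho)\asymp d^2+d\,\Gamma^2,\qquad \inf_w\mathcal R_0(w)\asymp\mathcal R_0(\hat\rho)\asymp d+\Gamma^2 .$$

*Proof.* The upper bounds use the concavity of $\hat\rho$. For the lower bounds, we write the influence function as a symmetrized gradient and apply inequalities of Korn and Hardy type. See Appendix C.3. ∎

Thus the best scalar weight loses a factor $O(1+\Gamma^2/d)$ relative to maximum likelihood. When $\Lambda$ is known, this is the exact order on every instance.

### 2.3 Bounding the Perimeter

**Theorem 2.6.** *We have $\Gamma\le e\min\{d,\,2\sqrt{dk}\}$. If $k^5\le c\,d/\log d$, then*
$$\frac{\Gamma}{\sqrt d}\le C\Big(\frac{k^5\log d}{d}\Big)^{1/6}.$$

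*Proof.* We split the boundary by the distance of its supporting hyperplanes from the mean, as Nazarov (2003) does for the Gaussian perimeter. A dilation controls the far part. For the near part, we show that a short move takes a typical point away from all near hyperplanes simultaneously. See Appendix C.4. ∎

It is essential that $\Gamma$ uses the covariance of the truncated law. In the metric of the original Gaussian, a thin slab has perimeter of order $1/\alpha$.

### 2.4 Full Efficiency in High Dimension

**Theorem 2.7.** *Suppose that $\Gamma\le\tau\sqrt d$ with $0<\tau\le c$. Let $w_\tau=\min\{\hat\rho/\delta,1\}$, where $\delta=\tau^{1/3}/\sqrt d$. Then*
$$\mathcal R(w_\tau)\le\big(1+C\tau^{1/6}+Cd^{-1/2}\big)\,\mathcal R^{\rm ML}.$$

The proof is in Appendix C.5. Combining the three theorems gives the following comparison.

**Corollary 2.8.** *On every convex domain, $\mathcal R(\hat\rho)\le C\min\{d,\log(e/\alpha)\}\,\mathcal R^{\rm ML}$. If $d\to\infty$ and $\log(e/\alpha)=o((d/\log d)^{1/5})$, then a capped distance satisfies $\mathcal R(w_\tau)/\mathcal R^{\rm ML}\to1$.*

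### 2.5 Finite-Sample Guarantees

For a polytope, $\hat\rho$ is a minimum of affine functions. For other sets, the *gauge weight*
$$w_{\rm g}(x)=\big(1-\inf\{t>0:x-\hat\mu\in t(K-\hat\mu)\}\big)_+$$
may be easier to evaluate. Its value and gradient require only the point where the ray from $\hat\mu$ through $x$ leaves $K$, and the normal there.

**Theorem 2.9.** *Let $\mathsf N=d^2+d\Gamma^2$ for $w=\hat\rho$, and $\mathsf N=d^2\min\{d,k\}$ for $w=w_{\rm g}$. With probability at least $0.9$, the following hold.*

*(a) If $n\ge Cd^2$, then $\mathcal L\le C\mathsf N/n$.*

*(b) In the coordinates $\hat\Sigma^{-1/2}(x-\hat\mu)$, raise all eigenvalues of $\hat\Lambda$ below $1/n$ to $1/n$, and let $\tilde p$ be the resulting truncated Gaussian. If $0<\epsilon\le1$ and $n\ge C\mathsf N\log d/\epsilon^2$, then $\mathrm{KL}(p\|\tilde p)\le\epsilon^2$.*

The proof is in Appendix C.6. The estimator costs $O(nd^2+d^3)$ operations and one evaluation of $(w,\nabla w)$ per sample. In all cases $\mathsf N\lesssim d^3$.

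## 3 Examples

### 3.1 Sharpness on the Orthant

Truncate $\mathcal N(0,I)$ to $\{x_1,\dots,x_j>0\}$. Then $\alpha=2^{-j}$ and $\Gamma=j\sqrt{(2/\pi)(1-2/\pi)}$. The standardized coordinates $Y_i$ are independent, so for symmetric $M$,
$$\operatorname{Var}\big(\tfrac12Y^\top MY-b\cdot Y\big)=\sum_{i<l}M_{il}^2+\sum_i\operatorname{Var}\big(\tfrac12M_{ii}Y_i^2-b_iY_i\big)\asymp\|M\|_F^2+|b|^2 .$$
The Fisher information is therefore comparable to the identity, and $\mathcal R^{\rm ML}\asymp d^2$. Theorem 2.5 gives
$$\inf_w\mathcal R(w)/\mathcal R^{\rm ML}\asymp1+j^2/d.$$
Hence the factor $d$ in Corollary 2.8 is sharp, and the exponent $1/5$ cannot be raised above $1/2$.

### 3.2 Failure of the Euclidean Distance

Truncate $\mathcal N(0,I_2)$ to $(-1,1)\times(-\epsilon,\epsilon)$ with $\epsilon\le1/2$, and let $w$ be the Euclidean distance to the boundary. Then $\mathbb Ew\le\epsilon$, while $|\partial_1w|=1$ on an event of probability $\asymp\epsilon$. By Lemma C.3,
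$$\mathcal R_0(w)\ge\Sigma_{11}\,\frac{\mathbb E(\partial_1w-wX_1)^2}{(\mathbb Ew)^2}\gtrsim\frac1\epsilon .$$
In contrast, $\mathcal R_0(\hat\rho)\le C$.

## 4 Conclusion

One geometric quantity determines the accuracy of conformally weighted score matching for Gaussians on convex domains. When the perimeter is $o(\sqrt d)$, avoiding the normalizing constant costs a vanishing fraction of the data. Above that scale the optimal risk grows like $d\Gamma^2$, and no scalar weight improves on the Mahalanobis distance by more than a constant.

# Appendix

## A Related Literature

**Weighted Score Matching.** The closest work is Liu et al. (2022). They introduce the distance weight and its capped version, and prove error bounds under regularity conditions. Yu et al. (2019; 2022) use coordinate-wise weights. Shetty et al. (2026) prove consistency and asymptotic normality for matrix weights on convex domains. Kume & Walker (2026) and Nagai & Yano (2026) study these estimators through Stein's method of moments, and Fan et al. (2026) treat nonparametric models. We know of no earlier comparison with maximum likelihood that is uniform over convex domains, and of no matching lower bound over all scalar weights.

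**Truncated Statistics.** Daskalakis et al. (2018) estimate a Gaussian truncated to any measurable set of constant mass from $\tilde O(d^2/\epsilon^2)$ samples. They use stochastic gradients of the likelihood and rejection sampling. Karatapanis et al. (2025) improve the dependence on $\alpha$ given a sampling oracle, which on convex sets can be implemented by Markov chains. Estimator (3) needs neither sampling nor iteration.

**Gaussian Perimeter.** Ball (1993) shows that convex sets have Gaussian perimeter at most $4d^{1/4}$, and Nazarov (2003) shows that this order is sharp. In our normalization, Ball's bound gives $\Gamma\le4d^{1/4}/\alpha$. The bound $\Gamma\lesssim d$ is a standard consequence of the divergence theorem.

## B Preliminaries

A random vector is *isotropic* if it has mean $0$ and covariance $I$. We write $\|\cdot\|_q$ for the $L^q$ norm of the Euclidean or Frobenius length, and $\gamma$ for the standard Gaussian law.

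**Log-Concave Measures.** Let $X$ have a log-concave density.

- **(P1)** For polynomials $f$ of degree at most two, $\|f(X)\|_8\le C\|f(X)\|_1$ (Carbery & Wright, 2001). In particular, $\|X\|_8\le C\sqrt d$ when $X$ is isotropic.
- **(P2)** If $f$ is positive and concave on the interior of the support, then $t\mapsto\mathbb P(f(X)>t)$ is log-concave by Prékopa's theorem. Hence $\mathbb Ef^q\le q!\,(\mathbb Ef)^q$ for integers $q\ge1$ (Barlow & Proschan, 1965).
- **(P3)** If $X$ is isotropic and $|u|=1$, then $u\cdot X$ has density at most $1$, and $\mathbb P(u\cdot X\ge0)\ge1/e$ (Lovász & Vempala, 2007).
- **(P4)** If $X$ is isotropic, then $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$, where $\kappa:=C\log d\ge1$ (Klartag, 2023).

**Gaussian Inequalities.** See Bakry et al. (2014) for (P5) and (P6), and Ledoux & Talagrand (1991) for (P7).

- **(P5)** There is a coupling of $X$ and $Z\sim\gamma$ with $\mathbb E|X-Z|^2\le2\,\mathrm{KL}(X\|\gamma)$.
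- **(P6)** Let $0<t<1$, $\bar t=\sqrt{1-t^2}$, and $Y=\bar tX+tZ'$ with $Z'\sim\gamma$ independent. The relative score $\xi=\nabla\log(p_Y/\gamma)(Y)$ satisfies $\mathbb E|\xi|^2\le2(\bar t/t)^2\,\mathrm{KL}(X\|\gamma)$. This follows from de Bruijn's identity and the decay $e^{-2s}$ of Fisher information along the Ornstein–Uhlenbeck flow.
- **(P7)** A $1$-Lipschitz function of $Z$ is $1$-subgaussian about its mean. A bounded nonempty set $\mathcal C$ contains a $\delta$-net of size $N$ with $\delta\sqrt{\log N}\le C\,\mathbb E\sup_{a\in\mathcal C}a\cdot Z$.

**Hardy's Inequality.**

- **(P8)** For open convex $K\ne\mathbb R^d$ and $v\in C_c^\infty(K)$, we have $\int|\nabla v|^2\ge\frac14\int v^2/\operatorname{dist}(\cdot,K^c)^2$ (Marcus et al., 1998).

## C Main Results

### C.1 Conventions

The estimator is affine equivariant, and $\mathcal L$, $\Gamma$ and $\alpha$ are affine invariant. We therefore assume that $X\sim p$ is isotropic. Write
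$$\rho(x)=\operatorname{dist}(x,K^c),\qquad h(a)=\sup_{x\in K}a\cdot x,\qquad H=\operatorname{tr}(I-\Lambda).$$
The functions $\rho$ and $\hat\rho$ are concave on $K$. Moreover, $\hat\rho$ is $2$-Lipschitz and $\hat\rho\ge\rho/2$.

Set $D_iu=\partial_iu-u\,\partial_i\psi$. If $u$ vanishes outside $K$, integration by parts gives
$$\mathbb E[f\,D_iu]=-\mathbb E[u\,\partial_if]. \tag{4}$$
Rescaling $w$ does not change (3), so we normalize $\mathbb Ew=1$. Define
$$m=\mathbb E[wX],\qquad S=\mathbb E[w(X-m)(X-m)^\top],\qquad z=S^{-1}(X-m),$$
$$g=Dw,\qquad M=\operatorname{sym}(gz^\top+wS^{-1})=\operatorname{sym}D(wz).$$

### C.2 Supporting Lemmas

**Lemma C.1.** *(a) We have $\Lambda\preceq I$, $|\eta|\le\Gamma$, $\int_{\partial K}h(\nu)\,p=H$, and $\Gamma\le eH$.*

*(b) We have $\mathrm{KL}(p\|\gamma)\le k$, $\mathbb E|X-\nabla\psi(X)|^2\le4k$, and $H\le\min\{d,2\sqrt{dk}\}$.*

*Proof.* (a) The inequality of Brascamp & Lieb (1976) gives $I=\Sigma\preceq\Lambda^{-1}$. For Lipschitz fields $V$, the divergence theorem reads
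$$\int_{\partial K}(V\cdot\nu)\,p=\mathbb E[\operatorname{div}V-V\cdot\nabla\psi]. \tag{5}$$
Constant fields give $\eta=\int_{\partial K}\nu p$. The field $V=x$ gives $\int_{\partial K}h(\nu)p=H$. Finally, $h(\nu)\ge1/e$ by (P3).

(b) Let $\gamma_0$ be the untruncated Gaussian. Since $\log(\gamma/\gamma_0)$ is quadratic and $p$ has the same first two moments as $\gamma$,
$$\log(1/\alpha)=\mathrm{KL}(p\|\gamma_0)=\mathrm{KL}(p\|\gamma)+\mathrm{KL}(\gamma\|\gamma_0).$$
The eigenvalues $l_i$ of $\Lambda$ lie in $(0,1]$, so
$$\mathrm{KL}(\gamma\|\gamma_0)=\tfrac12\sum_i(l_i-1-\log l_i)+\tfrac12\eta^\top\Lambda^{-1}\eta\ge\tfrac14\|I-\Lambda\|_F^2+\tfrac12|\eta|^2 .$$
Now use $\mathbb E|X-\nabla\psi|^2=\|I-\Lambda\|_F^2+|\eta|^2$ and $H\le\sqrt d\,\|I-\Lambda\|_F$. ∎

In particular, $|\nabla\psi(x)|\le|x|+\Gamma$.

**Lemma C.2.** *For $t>0$,*
$$\mathbb P(\rho>t)\le e^{-\Gamma t},\qquad \mathbb P(\rho\le t)\le t\big(\Gamma+\mathbb E[|\nabla\psi|\mathbf 1_{\rho\le t}]\big).$$
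*Consequently, $c/(\Gamma+\sqrt d)\le\mathbb E\rho\le1/\Gamma$.*

*Proof.* Let $\ell(s)=\mathbb P(\rho\le s)$. As $s\downarrow0$, the functions $f_s=\min\{\rho/s,1\}$ converge to $\mathbf 1_K$, and $\int|\nabla f_s|p=\ell(s)/s$. Lower semicontinuity of weighted total variation gives $\liminf_{s\downarrow0}\ell(s)/s\ge\Gamma$. By (P2), $\log(1-\ell)$ is concave and vanishes at zero. So for $s<t$,
$$t^{-1}\log(1-\ell(t))\le s^{-1}\log(1-\ell(s))\le-\ell(s)/s .$$
This proves the first bound.

For the second, suppose that the convex set $K_s=\{\rho>s\}$ is nonempty. Outside its closure, $V=\nabla\operatorname{dist}(\cdot,K_s)$ is a locally Lipschitz unit field with nonnegative divergence. Apply the divergence theorem to $pV$ on $\{x\in K:\operatorname{dist}(x,K_s)>\epsilon\}$, and let $\epsilon\downarrow0$. This gives
$$\int_{\partial K_s}p\le\Gamma+\mathbb E[|\nabla\psi|\mathbf 1_{\rho\le s}].$$
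The second bound follows from the coarea formula $\ell(t)=\int_0^t\int_{\partial K_s}p\,ds$. It implies $\ell(t)\le t(2\Gamma+\sqrt d)$, which gives the lower bound on $\mathbb E\rho$. ∎

**Lemma C.3.** *For every weight,*
$$\mathcal R(w)=\mathbb E\|M\|_F^2+\mathbb E|Mm-g|^2\ge\mathcal R^{\rm ML}\ge\frac{d^2}{1+4(1+\kappa)/d},$$
*and $\mathcal R_0(w)=\mathbb E|g|^2\ge\mathcal R_0^{\rm ML}=d$.*

*Proof.* Let $\hat{\mathbb E}$ denote the sample average. Substituting $\nabla w=g+w\nabla\psi$ in (3) gives the exact identities
$$\hat\Lambda-\Lambda=\operatorname{sym}\Big(\frac{\hat{\mathbb E}[g(X-\hat m)^\top+wI]}{\hat{\mathbb E}w}\,\hat S^{-1}\Big),\qquad \hat\eta-\eta=(\hat\Lambda-\Lambda)\hat m-\frac{\hat{\mathbb E}g}{\hat{\mathbb E}w}. \tag{6}$$
By (4), both $g$ and $g(X-m)^\top+wI$ have mean zero. The central limit theorem and Slutsky's lemma show that the influence function is $\Psi=(Mm-g,M)$. When $\Lambda$ is known, it is $-g$. This proves both risk formulas.

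The sufficient statistic is $T=(X,-XX^\top/2)$, and $\mathcal R^{\rm ML}=\operatorname{tr}\mathcal I^{-1}$ with $\mathcal I=\operatorname{Cov}T$. For $f=b\cdot X-\frac12X^\top AX$ with $A$ symmetric, (4) gives $\mathbb E[gf]=Am-b$ and $\mathbb E[Mf]=A$. Hence $\operatorname{Cov}(\Psi,T)$ is the identity. Projecting $\Psi$ onto the span of $T-\mathbb ET$ yields $\operatorname{Cov}\Psi\succeq\mathcal I^{-1}$. The same argument applies with $T=X$ when $\Lambda$ is known.

By (P4), $\mathbb E|X|^4\le d^2+4\kappa d$, so $\operatorname{tr}\mathcal I\le d+d^2/4+\kappa d$. The parameter dimension is at least $d^2/2$. Cauchy–Schwarz therefore gives $\operatorname{tr}\mathcal I^{-1}\ge d^4/(4\operatorname{tr}\mathcal I)$. ∎

**Lemma C.4 (Hardy–Korn).** *For scalar $u$ and vector-valued $V$ in $C_c^\infty(K)$,*
$$\mathbb E|Du|^2\ge\frac14\,\mathbb E\frac{u^2}{\rho^2},\qquad \mathbb E\|\operatorname{sym}DV\|_F^2\ge\frac18\,\mathbb E\frac{|V|^2}{\rho^2}.$$
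*Both inequalities also hold for $u=w$ and $V=wz$.*

*Proof.* With $v=u\sqrt p$, integration by parts gives
$$\mathbb E|Du|^2=\int\big|\nabla v-\tfrac12v\nabla\psi\big|^2=\int|\nabla v|^2+\int v^2\big(\tfrac12\operatorname{tr}\Lambda+\tfrac14|\nabla\psi|^2\big).$$
The first claim follows from (P8).

Next, (4) and the relation $\partial_iD_j=D_j\partial_i-\Lambda_{ij}$ give
$$\sum_{i,j}\mathbb E[D_iV_j\,D_jV_i]=\mathbb E(\operatorname{div}V)^2+\mathbb E[V^\top\Lambda V]\ge0 .$$
Hence $\mathbb E\|\operatorname{sym}DV\|_F^2\ge\frac12\mathbb E\|DV\|_F^2$. Apply the first claim to each coordinate of $V$.

To cover $w$, replace it by $(w-\epsilon)_+$, cut off at infinity, and mollify, keeping $z$ fixed. The left sides converge by Assumption 2.2, and Fatou's lemma applies on the right. ∎

**Lemma C.5.** *Let $w$ be concave on $K$ and $\lambda$-Lipschitz, with $\mathbb Ew=1$. Then*
$$\|w\|_8\le C,\qquad |m|\le\sqrt2,\qquad S\succeq cI,\qquad \|g\|_4\le C(\lambda+\sqrt d).$$
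*Consequently, $\mathcal R(w)\lesssim d^2+d\lambda^2$ and $\mathcal R_0(w)\lesssim d+\lambda^2$.*

*Proof.* By (P2), $\|w\|_8\le C$ and $\|w\|_2\le\sqrt2$. For a unit vector $u$, this gives $u\cdot m\le\sqrt2$. By (P3) and Cauchy–Schwarz, $\mathbb E[w\mathbf 1\{|u\cdot(X-m)|\le1/16\}]\le1/2$, so $u^\top Su\ge1/512$.

Since $w\le\lambda\rho$, Lemma C.2 gives $\Gamma\le\lambda$. Therefore
$$\|g\|_4\le\lambda+\|w\|_8\|\nabla\psi\|_8\le C(\lambda+\sqrt d).$$
Also $\|z\|_4\le C\sqrt d$, and the risk bounds follow from Lemma C.3. ∎

The last lemma is the main step toward Theorem 2.6. Write $s_a(x)=h(a)-a\cdot x$ for the *slack* of $x$ in direction $a$. It is nonnegative on $\bar K$.

**Lemma C.6.** *Let $R\ge\sqrt k$, $U=\{u:|u|=1,\ h(u)\le R\}$, and $\sigma=1/(192R)$. The closed convex set*
$$K_\circ=\{x\in\bar K:\ s_u(x)\ge\sigma\text{ for all }u\in U\}$$
*is nonempty, and $\|\operatorname{dist}(Z,K_\circ)\|_2\le Ck\sqrt\kappa$ for $Z\sim\gamma$.*

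*Proof.* By (P5) and Lemma C.1, we may couple $X$ and $Z$ so that $\mathbb E|X-Z|^2\le2k$. Then $|X-Z|\le\sqrt{32k}$ with probability at least $15/16$. By (P7), every set $A$ therefore satisfies
$$\mathbb P(\operatorname{dist}(X,A)\le r)\ge\tfrac18\quad\Longrightarrow\quad\|\operatorname{dist}(Z,A)\|_2\le r+C\sqrt k. \tag{7}$$
Put $\beta=1/(48\sqrt k)$ and $\mathcal C=\{a:\beta\le|a|\le1,\ h(a)\le R\}$.

**Step 1: nearly tight constraints contain a common direction.** Take $t=1/(4R)$ in (P6). Differentiating the density of $Y$ gives $\mathbb E[X\mid Y]=\bar tY+t^2\xi/\bar t$. This point lies in $\bar K$, so $\mathbb E\operatorname{dist}(\bar tY,K)\le t\sqrt{2k}$. By Markov's inequality, with probability at least $3/4$ the point $x=X$ satisfies
$$\mathbb E_{Z'}\operatorname{dist}(y,K)\le6t\sqrt k,\qquad\text{where } y=\bar t^2x+\bar ttZ'. \tag{8}$$

Fix such an $x$. Let $\pi$ be any finitely supported probability measure on $U$ with $\int s_u(x)\,d\pi\le t/4$. We claim that some $a\in\mathcal C$ satisfies
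$$s_a\le\int s_u\,d\pi\quad\text{on }\bar K. \tag{9}$$

Let $a(Z')=\int u\,\mathbf 1_{u\cdot Z'>0}\,d\pi$. By sublinearity of $h$, every value $a$ of this vector satisfies (9), $|a|\le1$ and $h(a)\le R$. It remains to find a value of length at least $\beta$. Comparing $y$ with its projection onto $\bar K$ gives
$$|a(Z')|\operatorname{dist}(y,K)\ge\int(u\cdot y-h(u))\,\mathbf 1_{u\cdot Z'>0}\,d\pi .$$
We have $u\cdot y-h(u)=\bar tt\,u\cdot Z'-\bar t^2s_u(x)-t^2h(u)$. Since $t\le1/4$, the right side has expectation at least
$$\frac{\bar tt}{\sqrt{2\pi}}-\frac12\Big(\frac t4+t^2R\Big)\ge\frac t8 .$$
By (8), one of the finitely many values of $a(Z')$ has length at least $\beta$. This proves the claim.

**Step 2: each single direction has large slack at a nearby point.** Skip this step if $\mathcal C$ is empty. Otherwise,
$$\mathbb E\sup_{a\in\mathcal C}a\cdot Z\le R+\mathbb E|X-Z|\le3R .$$
Let $\delta=\beta/(2\sqrt\kappa)$. By (P7), there is a $\delta$-net $a_1,\dots,a_N\in\mathcal C$ with $\sqrt{\log N}\le CR\sqrt{k\kappa}$. Define
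$$F_j(x)=\inf\{s_a(x):a\in\mathcal C,\ |a-a_j|\le\delta\}.$$

This function is concave and nonnegative on $K$, and $F_j(x)+a_j\cdot x$ is $\delta$-Lipschitz. By isotropy and (P4), the standard deviation of $F_j(X)$ is at least $|a_j|-\delta\sqrt\kappa\ge\beta/2$. By (P2), $\mathbb EF_j^2\le2(\mathbb EF_j)^2$, so $\mathbb EF_j\ge\beta/2$.

The Paley–Zygmund inequality now shows that $L_j=\{x\in\bar K:F_j(x)\ge\beta/4\}$ has probability at least $1/8$. By (7), the subgaussian maximal inequality and the coupling,
$$\mathbb E\max_j\operatorname{dist}(X,L_j)\le C\big(\sqrt k+\sqrt{\log N}\big).$$
So with probability at least $3/4$, the point $x=X$ satisfies
$$\max_j\operatorname{dist}(x,L_j)\le r_1:=CR\sqrt{k\kappa}. \tag{10}$$

**Step 3: one nearby point serves all directions.** Suppose that $x$ satisfies (8) and (10), an event of probability at least $1/2$. Let $\vartheta=\sqrt k/R\le1$, so that $\sigma=\vartheta\beta/4\le t/4$. Let $Q$ be the intersection of $\bar K$ with the closed ball of radius $\vartheta r_1$ about $x$.

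For each finitely supported probability measure $\pi$ on $U$, we find $x'\in Q$ with $\int s_u(x')\,d\pi\ge\sigma$. If $\int s_u(x)\,d\pi>t/4$, take $x'=x$. Otherwise, take $a$ from Step 1, a net point $a_j$ within $\delta$ of $a$, and the point $x_j\in L_j$ nearest to $x$. Then $x'=(1-\vartheta)x+\vartheta x_j$ lies in $Q$, and
$$\int s_u(x')\,d\pi\ge s_a(x')\ge\vartheta F_j(x_j)\ge\sigma .$$

By the minimax theorem, for each finite subset of $U$ some point of $Q$ has slack at least $\sigma$ in all directions of that subset. Compactness of $Q$ gives $Q\cap K_\circ\ne\emptyset$. Hence $\operatorname{dist}(X,K_\circ)\le\vartheta r_1=Ck\sqrt\kappa$ with probability at least $1/2$, and (7) completes the proof. ∎

### C.3 Proof of Theorem 2.5

**Upper bounds.** By Lemma C.2, the concave weight $\hat\rho/\mathbb E\hat\rho$ has Lipschitz constant at most $C(\Gamma+\sqrt d)$. Apply Lemma C.5.

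**Lower bounds.** Let $w$ be any weight, and put $V=wz$. Then $\mathbb E[V\cdot X]=\operatorname{tr}(S^{-1}S)=d$. By Cauchy–Schwarz, Lemmas C.2 and C.4, and (P1),
$$d^2\le\mathbb E\frac{|V|^2}{\rho^2}\cdot\mathbb E[\rho^2|X|^2]\le8\,\mathbb E\|M\|_F^2\cdot\|\rho\|_4^2\|X\|_4^2\le\frac{Cd}{\Gamma^2}\,\mathcal R(w).$$
Similarly,
$$1=(\mathbb Ew)^2\le\mathbb E\frac{w^2}{\rho^2}\cdot\mathbb E\rho^2\le\frac{8}{\Gamma^2}\,\mathcal R_0(w).$$
Lemma C.3 supplies the remaining bounds $\mathcal R(w)\ge cd^2$ and $\mathcal R_0(w)\ge d$. ∎

### C.4 Proof of Theorem 2.6

The first claim is contained in Lemma C.1. For the second, choose $c$ so that the hypothesis gives $k^5\kappa\le d$. Then
$$R=(d/\kappa)^{1/6}k^{-1/3}\ge\sqrt k,\qquad t=\tfrac12\big(k\sqrt{\kappa/d}\big)^{1/3}\le\tfrac12 .$$
Take $U$, $\sigma$ and $K_\circ$ from Lemma C.6. Split $\Gamma=\Gamma_{\rm near}+\Gamma_{\rm far}$ according to whether $\nu\in U$. By Lemma C.1,
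$$\Gamma_{\rm far}\le H/R\le2\sqrt{dk}/R .$$

Let $\Pi$ be the projection onto $K_\circ$, and let $W(y)=y-\Pi y$. Define the Lipschitz field
$$V(x)=x-\mathbb E\,\Pi(\bar tx+tZ')=(1-\bar t)x+\mathbb E\,W(\bar tx+tZ').$$
By convexity, $x-V(x)\in K_\circ$. On $\partial K$ we therefore have $V\cdot\nu=s_\nu(x-V(x))\ge\sigma\mathbf 1_{\nu\in U}$. With $Y=\bar tX+tZ'$, identity (5) gives
$$\sigma\Gamma_{\rm near}\le(1-\bar t)H+\mathbb E\big[\bar t\operatorname{div}W(Y)-W(Y)\cdot X\big]+\mathbb E\big[W(Y)\cdot(X-\nabla\psi(X))\big].$$

By Lemma C.1, the first term is at most $2t^2\sqrt{dk}$, and the third is at most $2\sqrt k\,\|W(Y)\|_2$. In the second, substitute $X=(Y-tZ')/\bar t$ and use $\mathbb E[W(Y)\cdot Z']=t\,\mathbb E\operatorname{div}W(Y)$. By (P6), that term equals
$$\frac1{\bar t}\,\mathbb E[\operatorname{div}W(Y)-W(Y)\cdot Y]=-\frac1{\bar t}\,\mathbb E[W(Y)\cdot\xi]\le\frac{\sqrt{2k}}t\,\|W(Y)\|_2 .$$

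By (P5), $Y$ can be coupled within $L^2$ distance $\sqrt{2k}$ of a standard Gaussian. Lemma C.6 thus gives $\|W(Y)\|_2\le Ck\sqrt\kappa$. Altogether,
$$\Gamma\lesssim R\sqrt k\Big(t^2\sqrt d+\frac{k\sqrt\kappa}t\Big)+\frac{\sqrt{dk}}R\lesssim d^{1/3}k^{5/6}\kappa^{1/6}. \qquad∎$$

### C.5 Proof of Theorem 2.7

Let $A=\{\rho\le2\delta\}$ and $\ell=\mathbb P(A)$. Lemma C.2 and Hölder's inequality give
$$\ell\le2\delta\big(\Gamma+C\sqrt d\,\ell^{3/4}\big)\le2\tau^{4/3}+C\tau^{1/3}\ell^{3/4}.$$
Hence $\ell\le C\tau^{4/3}$.

We have $w_\tau=1$ on $K\setminus A$, and $|\nabla w_\tau|\le(2/\delta)\mathbf 1_A$. So $w=w_\tau/\mathbb Ew_\tau$ satisfies $w\le1+C\ell$ and $\|w-1\|_2\le C\sqrt\ell$. By Cauchy–Schwarz and (P1), $|m|+\|S-I\|_{\rm op}\le C\sqrt\ell$. For small $\tau$, it follows that
$$|z|\le(1+C\sqrt\ell)(|X|+1),\qquad |g|\le(1+C\ell)\big(|X|+\Gamma+(2/\delta)\mathbf 1_A\big).$$

The boundary layer contributes
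$$\delta^{-1}\big\|\mathbf 1_A(|X|+1)\big\|_2\le C\delta^{-1}\ell^{3/8}\sqrt d\le Cd\,\tau^{1/6}.$$
Also $\|X\|_4^2\le d+2\kappa$ by (P4), and $\|wS^{-1}\|_2\le C\sqrt d$. Therefore
$$\|M\|_2\le\big\||g||z|\big\|_2+C\sqrt d\le d\big(1+C\tau^{1/6}+Cd^{-1/2}\big),\qquad\mathbb E|g|^2\le Cd .$$

Lemma C.3 now gives
$$\mathcal R(w)\le(1+2|m|^2)\,\mathbb E\|M\|_F^2+2\,\mathbb E|g|^2\le d^2\big(1+C\tau^{1/6}+Cd^{-1/2}\big).$$
Divide by the lower bound on $\mathcal R^{\rm ML}$ in the same lemma. ∎

### C.6 Proof of Theorem 2.9

**The two weights.** Both are concave on $K$. We check that their Lipschitz constants $\lambda$, after normalization, satisfy $d^2+d\lambda^2\lesssim\mathsf N$. For $\hat\rho$, this was shown in Appendix C.3.

By (P3), $K$ contains the open ball of radius $1/(2e)$ about $\hat\mu$, so $w_{\rm g}$ is $2e$-Lipschitz. For $t\le1/2$, a change of variables and Jensen's inequality give
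$$\log\mathbb P(w_{\rm g}>t)\ge d\log(1-t)+\mathbb E\big[\psi(X)-\psi((1-t)X+t\hat\mu)\big]\ge-\tfrac32tH-2t^2d .$$
The last step uses $|\eta\cdot\hat\mu|\le H/2$, from Lemma C.1. Taking $t=1/(2H+2\sqrt d)$ yields $\mathbb Ew_{\rm g}\gtrsim1/(H+\sqrt d)$. Hence $\lambda^2\lesssim d\min\{d,k\}$.

**Part (a).** By Lemma C.5 and Chebyshev's inequality, the following hold together with probability at least $0.9$:
$$|\hat{\mathbb E}w-1|^2+|\hat{\mathbb E}[w(X-m)]|^2+\big\|\hat{\mathbb E}[w(X-m)(X-m)^\top]-S\big\|_F^2\le Cd^2/n,$$
$$|\hat{\mathbb E}g|^2+\big\|\hat{\mathbb E}[g(X-m)^\top+wI]\big\|_F^2\le C\mathsf N/n .$$
When $n/d^2$ exceeds a large constant, the first line gives $\hat{\mathbb E}w\ge1/2$, $|\hat m-m|\le1$ and $\hat S\succeq cI$. Inserting the second line in (6) proves $\mathcal L\le C\mathsf N/n$.

**Part (b).** By Assumption 2.3, $\mathcal L$ is comparable to the squared parameter error in the pilot coordinates. Clipping eigenvalues at zero is a projection onto a convex set containing $\Lambda$, so it does not increase that error. Raising them to $1/n$ moves the matrix by at most $\sqrt d/n$. The resulting potential $\tilde\psi$ therefore has loss at most $C\mathsf N/n$.

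Put $f=\psi-\tilde\psi$, and let $v(s)$ be the variance of $f$ under $p_s\propto pe^{sf}$. By (P4), $v(0)\le C\kappa\mathsf N/n$. For $s\in[0,1]$, the law $p_s$ is log-concave and $v'(s)$ is the third central moment of $f$. So (P1) gives $|v'|\le Cv^{3/2}$.

The assumed sample size makes $v(0)$ small enough that $v\le2v(0)$ on $[0,1]$. Thus
$$\mathrm{KL}(p\|\tilde p)=\int_0^1(1-s)\,v(s)\,ds\le v(0)\le\epsilon^2. \qquad∎$$

## D Limitations and Future Work

Our results concern Gaussian models on known convex sets. The lower bounds cover scalar weights, with the choice $B=\hat S$ when the covariance is unknown. They leave open whether an easily computed matrix weight is efficient on every convex domain.

With unknown covariance, we determine the optimal risk on every instance. Its ratio to $\mathcal R^{\rm ML}$ is bounded above in general, but is shown to be tight only when $\mathcal R^{\rm ML}\asymp d^2$, as on the orthant.

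Finally, let $b^*$ be the supremum of the exponents $b$ for which $\alpha\ge\exp(-d^b)$ guarantees full efficiency. We have shown that $1/5\le b^*\le1/2$, and its exact value remains open.
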